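\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\bX}{\mathbf X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\acc}{\operatorname{acc}}
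\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Comparing Hamiltonians with few time reversals:\\ exponential bounds from approximate degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the evolution time needed to compare unknown bounded Hamiltonians $H_0,\dots,H_d$ when time can be reversed only a few times per experiment, on a fixed schedule, or not at all. Algorithms may use controlled evolution, arbitrarily short queries and any number of ancillas.

Consider any bounded statistic of the differences $H_j-H_0$ that is a uniform limit of normalized traces of polynomials. Suppose that $d$ is fixed, the dimension is large, and $H_0$ may be a hundred times stronger than the differences. We show that the forward evolution time needed to estimate the statistic is exponential in its approximate degree, up to a constant factor in the error $\eps$ and a factor $\poly(1/\eps)$ in the time. The lower bound persists until the number of reversals per experiment is proportional to that degree.

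For two Hamiltonians of norm at most one on $n\geq1/\eps$ qubits, this method gives a dichotomy. Estimating their normalized Schatten $p$-distance takes forward time $\poly(1/\eps)$ if $p$ is an even integer, and $2^{\Theta(1/\eps)}$ for every other fixed $p\in[1,\infty)$. In the second case, $\Theta(1/\eps)$ reversals per experiment are necessary and sufficient for polynomial time. Testing $H_1\succeq H_0$ in the normalized Frobenius norm takes forward time $2^{\Theta(1/\sqrt\eps)}$. All the lower bounds follow from one theorem: a common random background hides the high moments of the differences.
\end{abstract}

\tableofcontents

\section{Introduction}
An experimenter can usually let a quantum system evolve, but running the evolution backwards is difficult or impossible. Escudero Guti\'errez, Lee and Zur~\cite{ELZ} proved that this restriction has a cost. With forward evolution only, Hamiltonian certification and locality testing in the normalized Frobenius norm need time $\Omega(1/\eps^2)$ in large dimension, and so miss the Heisenberg limit $1/\eps$. Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL} obtained these bounds independently. They also showed that, in large dimension, certification in the normalized Schatten $p$-norm with $2\leq p<\infty$ costs $\Theta(\eps^{-p})$ without time reversal and $\Theta(\eps^{-p/2})$ with it. Kale and Kallaugher~\cite{KK} gave forward-only tolerant testers for many properties in the Frobenius norm, with cost essentially quadratic in the inverse gap.

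In these works, time reversal buys a quadratic speedup, as it does for amplitude estimation~\cite{TW}. Larger separations are known for discrete queries to a unitary~\cite{FK,CSM,SHH}, but those proofs do not cover algorithms that interrupt the evolution after arbitrarily short times.

Certification compares an unknown Hamiltonian with a known one, which the algorithm can subtract for free. If both are unknown, as when one device is checked against another, forward evolution simulates their sum but offers no direct way to simulate their difference. We therefore ask:
\begin{quote}
\centering\emph{Which comparisons between unknown Hamiltonians can be made efficiently with little or no time reversal?}
\end{quote}
For a broad class of comparisons we show that the answer is given by polynomial approximation. In the presence of a generic common background, an algorithm with evolution time $T$ and $r$ reversals per experiment sees the differences only through their moments of degree $O(r+\log T)$. In the usual polynomial method~\cite{BBCMW} the degree bounds the cost from below. Here it bounds the logarithm of the cost.

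\subsection{Our results}
We write $\tr$ for the normalized trace and $\norm{A}_p=(\tr|A|^p)^{1/p}$. Algorithms have controlled access to the evolution under each unknown $n$-qubit Hamiltonian. An \emph{experiment} ends when the whole quantum memory is measured, and a \emph{reversal} is a switch between forward and backward evolution. Backward stretches may be long. Their schedule is fixed in advance; Section~\ref{sec:model} gives the model and treats adaptive schedules.

\subsubsection{Approximate degree determines the forward evolution time}
A \emph{statistic} is a real function $\tau$ on $d$-tuples $X$ of Hermitian contractions, on any number of qubits, that is a uniform limit of functions $\tr q(X)$ with $q$ a noncommutative polynomial. Examples are $\tr F(X_1)$ for continuous $F$, and $\norm{[X_1,X_2]}_1$. Let $\deg_\eps(\tau)$ be the least degree of a polynomial $q$ with $|\tau-\tr q|\leq\eps$ everywhere. The following result is proved as Theorem~\ref{thm:degree}.

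\begin{result}\label{res:degree}
Fix $d$ and let $|\tau|\leq1$. Consider estimating $\tau(H_1-H_0,\dots,H_d-H_0)$ to error $\eps$, given that $\norm{H_0}_\op\leq100$ and $\norm{H_j-H_0}_\op\leq1$. Forward evolution time $2^{O(\deg_{\eps/2}(\tau))}\poly(1/\eps)$ suffices. If $n$ is large in terms of $\tau$ and $\eps$, every algorithm with evolution time $T\geq1$ and at most $r$ reversals per experiment satisfies
\[
r+\log T\geq\Omega(\deg_{3\eps}(\tau))-O(1).
\]
\end{result}

\subsubsection{Distance estimation needs many reversals unless $p$ is even}
For the distance between two Hamiltonians, we can use the standard normalization and an explicit number of qubits. The formal statement is Theorem~\ref{thm:schatten}.

\begin{result}\label{res:schatten}
Fix $p\in[1,\infty)$, let $\eps$ be small and let $n\geq1/\eps$. Consider estimating $\norm{H_1-H_0}_p$ to error $\eps$, where $\norm{H_j}_\op\leq1$. If $p$ is an even integer, forward time $\poly(1/\eps)$ suffices. Otherwise the optimal forward time is $2^{\Theta(1/\eps)}$. This lower bound still holds with $c_p/\eps$ reversals per experiment, for some $c_p>0$, whereas $O(1/\eps)$ reversals per experiment allow time $\poly(1/\eps)$.
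\end{result}

For the trace norm, unrestricted time reversal gives time $\widetilde O(1/\eps)$. So one problem is Heisenberg-limited up to logarithms with time reversal, and exponentially hard without it. Loschmidt echoes and out-of-time-order correlators of any fixed order use a bounded number of reversals, so measuring them does not remove the exponential cost. Even and non-even exponents also behave differently in classical norm estimation~\cite{LNS,LW}, and our use of moment matching follows that literature.

\subsubsection{Hamiltonian testing can take exponential time}
Exponential cost also occurs for non-tolerant testing in the Frobenius norm, which is the setting of~\cite{ELZ}, and for tolerant locality testing in the trace norm. See Corollaries~\ref{cor:order} and~\ref{cor:locality}.

\begin{result}\label{res:testing}
Let all Hamiltonians have operator norm at most one, and let $\eps$ be small.
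\begin{enumerate}[label=(\roman*)]
\item For $n\geq1/\sqrt\eps$, testing whether $H_1-H_0$ is positive semidefinite or $\eps$-far from that in $\norm{\cdot}_2$ takes forward time $2^{\Theta(1/\sqrt\eps)}$. With time reversal, $\poly(1/\eps)$ suffices.
\item For $\ell$ larger than a constant and $n>2\ell$, estimating to error $\eps$ the $\norm{\cdot}_1$-distance from one Hamiltonian to the $\ell$-local ones takes forward time $2^{\Omega(\min\{\ell,1/\eps\})}$.
\end{enumerate}
\end{result}

By (ii), the tolerant locality tester of~\cite{KK}, whose cost is polynomial in the inverse gap and independent of $\ell$, has no analogue in the trace norm.

\subsubsection{Our main technical result}
In our hard instances, $H_0$ is drawn from the Gaussian unitary ensemble (GUE). In a hidden basis, the differences $H_j-H_0$ are direct sums of small blocks, drawn independently from a distribution $\mu$ on tuples of $m\times m$ matrices. The following is Theorem~\ref{thm:main}.

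\begin{result}\label{res:main}
If $\mu$ and $\nu$ have the same expected tracial moments up to degree $k$, then an algorithm with evolution time $T\geq1$ and at most $r$ reversals per experiment distinguishes the corresponding ensembles with advantage at most
\[
KT^K4^r\bigl(2^{-k/2}+m^K2^{-n/4}\bigr),
\]
where $K$ is an absolute constant.
\end{result}

\subsection{Technical overview}
Let the dimension be $2N$. We pass from $\mu$ to $\nu$ one block at a time, as in Lindeberg's replacement method. There are about $N/m$ blocks, so we need the effect of a single block $X$ to an accuracy much better than $m/N$.

We first purify the randomness in the position of this block, as in adversary and compressed-oracle arguments~\cite{ELZ,Zhandry}. To leading order, the block changes the acceptance probability by $m/N$ times a quadratic function of the solution $f$ of a linear equation
\[
f+\id\bX Yf=h.
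\]
Here $\bX$ and $h$ are linear in the block. The \emph{response operator} $Y$ does not depend on the block. Its kernel is the partial trace of the algorithm's propagator, so it contains everything the algorithm does. If $Y$ had norm $O(1)$, then for a small enough block the Neumann series would make $f$ exponentially close to a low-degree polynomial in $X$.

The obvious bound is only $\norm{Y}_\op\leq T$. The main step is to improve it to a constant, on the relevant vectors, for every algorithm that keeps the direction of time fixed. In~\cite{ELZ}, a response operator is bounded through the decay of an explicit scalar kernel. Our kernel is chosen by the algorithm, and we use Gaussian integration by parts instead. It shows that applying $Y$ can increase the norm of the generated state only slightly. A Lyapunov argument then gives $\norm{Yf}\leq4\norm f$. The estimate is related to Kato smoothness~\cite{Kato}, to Wegner estimates for Gaussian perturbations~\cite{APSSS} and to the matrix Dyson equation~\cite{HT}. It differs from these in allowing arbitrary quantum operations between uses of the random matrix.

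Finally, $Y$ is causal, so a term of the Neumann series crosses each reversal at most once. For this reason $r$ reversals cost only a factor $2^{O(r)}$.

\subsection{Future directions}
Result~\ref{res:degree} allows a background that is stronger than the differences, and it would be interesting to know the cost when the background is much weaker. Our hard instances are also highly nonlocal. What is the cost of comparing Hamiltonians of constant locality? Finally, we do not know whether time reversal makes the problem in Result~\ref{res:testing}(ii) easy.

\section{Preliminaries}
\subsection{Notation}
All input matrices act on qubits, so their dimensions are powers of two. For a word $w=w_1\cdots w_k$ over $\{1,\dots,d\}$ and a tuple $X$, let $w(X)=X_{w_1}\cdots X_{w_k}$. Distributions $\mu,\nu$ on tuples \emph{match to degree $k$} if $\E_\mu\tr w(X)=\E_\nu\tr w(X)$ for all words of length at most $k$.

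Statistics inherit several properties from traces of polynomials. They are unitarily invariant, unchanged under $X\mapsto X\otimes I$, and uniformly continuous in the operator norm. Their value on a direct sum of blocks of equal size is the average of their values on the blocks.

An operator on one tensor factor acts as the identity on the others. The notation $O^*(\cdot)$ hides a factor $KT^K$, where $K$ is an absolute constant and $T\geq1$ bounds the evolution time.

\subsection{Problem and access model}\label{sec:model}
An algorithm has an $n$-qubit query register and a finite-dimensional workspace $\cW$ with mutually orthogonal projectors $P_0,\dots,P_d$, whose sum may be less than the identity. It starts in a fixed pure state and performs finitely many steps of three kinds.
\begin{itemize}
\item A \emph{unitary} that does not depend on the input.
\item A \emph{query} $\exp(-\id\lambda t\sum_jP_j\otimes H_j)$, with duration $t>0$ and direction $\lambda\in\{+1,-1\}$.
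\item A \emph{reset}, which measures all qubits in the computational basis. We describe it unitarily. Each reset has its own record register in $\cW$, initially blank and touched by no other step, into which it copies the basis state of all non-record qubits.
\end{itemize}
The algorithm ends with a projective measurement and must succeed with probability at least $2/3$. Its \emph{evolution time} is the sum of the durations. The resets divide it into \emph{experiments}, and classical information survives from one to the next. A \emph{reversal} is a change of direction between consecutive queries of one experiment. The algorithm is \emph{forward-only} if every direction is $+1$.

Adaptive choices of unitaries are covered by deferred measurement. For forward-only algorithms, adaptive durations can be simulated to any accuracy with no extra evolution time~\cite[Section~2.3.1]{ELZ}. Now suppose that a protocol runs at most $J$ experiments in total time $T$, and adaptively schedules at most $r$ reversals in each. Give every experiment $r+2$ alternating phases of duration $T$, and let branches idle when necessary. This fits our model with $r+1$ reversals and time $J(r+2)T$. So for adaptive schedules our lower bounds apply to $J(r+2)T$.

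\subsection{Useful facts about Gaussians}\label{sec:gauss}
We use the following standard facts; see~\cite{AGZ,Janson}.

\paragraph{The GUE.} Let $\sigma_\alpha$ range over the $N^2$ Pauli strings in dimension $N$. A GUE matrix is $C=N^{-1}\sum_\alpha g_\alpha\sigma_\alpha$, with independent real standard Gaussians $g_\alpha$. Its law is unitarily invariant, its entries on and above the diagonal are independent with variance $1/N$, and $\norm C_\op\to2$ in probability. With $\Phi=N^{-1/2}\sum_y\ket y\ket y$,
\begin{equation}\label{eq:pauli}
N^{-2}\sum_\alpha\sigma_\alpha M\sigma_\alpha=(\tr M)I,
\qquad
N^{-2}\sum_\alpha\sigma_\alpha\otimes\sigma_\alpha^{\mathsf T}=\Phi\Phi^\dagger.
\end{equation}

\paragraph{Gaussian frames.} A \emph{Gaussian frame} is an $N\times m$ matrix $\Gamma$ of independent centered complex Gaussians of variance $1/N$. In the polar decomposition $\Gamma=W(\Gamma^\dagger\Gamma)^{1/2}$, the isometry $W$ is Haar distributed and independent of $\Gamma^\dagger\Gamma$. For fixed $m$, we have $\norm{\Gamma^\dagger\Gamma-I}_\op\leq N^{-1/3}$ except with probability $o(1/N)$.

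\paragraph{Hermite degree.} A square-integrable vector-valued function of the $g_\alpha$ has an orthogonal decomposition $h=\sum_jh_j$ by Hermite degree. The derivatives $\partial_\alpha$ lower the degree by one and satisfy $[\partial_\alpha,\partial_\beta^\dagger]=\delta_{\alpha\beta}$. The scalar functions of degree $j$ form the $j$th symmetric power of $\C^{N^2}$, on which $\partial_\beta^\dagger\partial_\alpha$ is the sum of $\ket\beta\bra\alpha$ over the $j$ factors. In particular,
\begin{equation}\label{eq:dirichlet}
\E\norm{\nabla h}^2:=\sum_\alpha\E\norm{\partial_\alpha h}^2=\sum_jj\,\E\norm{h_j}^2.
\end{equation}

\section{Distinguishing ensembles with matching moments is hard}
In this section we prove Result~\ref{res:main}. We define the ensembles, express the effect of one block through the response operator, bound that operator, and sum over the blocks.

\subsection{The random Hamiltonians}
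Let $N=2^{n-1}$, let $m\leq N$ be a power of two, and put $L=N/m+1$.

\begin{definition}[The hard ensemble]\label{def:ensemble}
Let $\mu$ be a distribution on $d$-tuples of $m\times m$ Hermitian contractions. Sample the following independently:
\begin{itemize}
\item a matrix $\widehat C$ equal to $\sqrt2$ times a GUE matrix in dimension $2N$;
\item a Haar isometry $\C^{Lm}\to\C^{2N}$, split into isometries $W_1,\dots,W_L:\C^m\to\C^{2N}$;
\item $N\times m$ Gaussian frames $\Gamma_1,\dots,\Gamma_L$, and tuples $X^{(1)},\dots,X^{(L)}\sim\mu$.
\end{itemize}
With $G_i=(\Gamma_i^\dagger\Gamma_i)^{1/2}$ and $E_i=W_iG_i$, the ensemble $\mathcal H_\mu$ is
\[
H_0=\widehat C,\qquad H_j=\widehat C+\frac1{24}\sum_{i=1}^LE_iX^{(i)}_jE_i^\dagger\quad(1\leq j\leq d).
\]
\end{definition}

\begin{lemma}\label{lem:ensemble}
The tuple $(24(H_j-H_0))_j$ is unitarily equivalent to the direct sum of the $L$ tuples $G_iX^{(i)}G_i$ and $L-2$ zero blocks of size $m$. For fixed $m$, with probability $1-o(1)$ as $n\to\infty$, we have $\norm{H_0}_\op\leq3$ and $\norm{G_i^2-I}_\op\leq N^{-1/3}$ for all $i$.
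\end{lemma}
\begin{proof}
The $W_i$ have orthogonal ranges, which gives the first claim. The second follows from Section~\ref{sec:gauss}, a union bound, and $2\sqrt2<3$.
\end{proof}

\subsection{The effect of one block}\label{sec:block}
Fix an algorithm with evolution time $T$, at most $r$ reversals per experiment, and accepting projector $\Pi$. By adding an idle query we may assume $T\geq1$. Until Section~\ref{sec:together} we also assume
\begin{equation}\label{eq:largeN}
N\geq K_0(mT)^{16}
\end{equation}
for a sufficiently large absolute constant $K_0$.

Fix an index $i$, and condition on $W_{i'},\Gamma_{i'},X^{(i')}$ for all $i'\neq i$. The ranges of these $W_{i'}$ span $N$ dimensions. Choose a basis in which $\C^{2N}=\C^2\otimes\cQ$, with $\cQ=\C^N$, and the orthogonal complement of that span is $\ket0\otimes\cQ$. Condition also on the entries of $\widehat C$ outside this corner. The corner $C$ of $\widehat C$ is then a GUE matrix on $\cQ$, and $E=E_i$ is an independent Gaussian frame in $\cQ$. We treat $X=X^{(i)}$ as a parameter.

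Move the factor $\C^2$ into $\cW$, replace $P_j$ by $P_j\otimes\ket0\bra0$, and let $P=\sum_{j\geq0}P_j$. Let $t\in[0,T]$ denote the accumulated query time. Between its instantaneous steps, the algorithm evolves on $\cW\otimes\cQ$ under
\[
H_{\rm fix}(t)+\lambda(t)P\otimes C+E\bX(t)E^\dagger,
\qquad
\bX(t)=\frac{\lambda(t)}{24}\sum_{j=1}^dP_j\otimes X_j.
\]
Here $H_{\rm fix}$ collects the terms that we conditioned on, and $\lambda(t)=\pm1$ is the current direction. Note that $\bX=P\bX P$ and $\norm{\bX}_\op\leq1/24$. Let $U(t,s)$ be the propagator for $X=0$, including the instantaneous steps, and let $\psi(t)$ be the corresponding state. We absorb the steps after the last query into $\Pi$.

\subsubsection{The response operator}
Introduce registers $\cQ_a,\cQ_b\cong\C^N$ and $\cM_a,\cM_b\cong\C^m$. From now on $\bX$ acts on $\cW\otimes\cM_a$. Let $\Omega$ be the isometry that appends the state $m^{-1/2}\sum_u\ket u\ket u$ on $\cM_a\otimes\cM_b$. Let $\iota$ be the contraction that applies $P$, moves the content of $\cQ$ to $\cQ_b$, and prepares $\Phi$ on $\cQ\otimes\cQ_a$. Thus
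\begin{equation}\label{eq:iota}
\iota\iota^\dagger=P\otimes(\Phi\Phi^\dagger)_{\cQ\cQ_a}.
\end{equation}
For a function $f$ of $t$ and $C$ with values in $\cW\otimes\cQ\otimes\cM_a\otimes\cM_b$, define
\[
\chi_f(t)=\int_0^tU(t,s)\,\iota f(s)\dd s,
\qquad
(Yf)(t)=\iota^\dagger\chi_f(t).
\]
The operator $Y$ does not depend on $X$ and acts trivially on $\cM_a\otimes\cM_b$. We use the norm $\norm f^2=\E_C\int_0^T\norm{f(t)}^2\dd t$, and drop the expectation when $C$ is fixed. Gradients are taken in the Gaussian coefficients of $C$.

Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\partial_\alpha U(t,s)=-\frac{\id}N\int_s^t\lambda(u)\,U(t,u)(P\otimes\sigma_\alpha)U(u,s)\dd u.
\end{equation}
Each of these $N^2$ operators has norm at most $T/N$. By Cauchy--Schwarz, for every fixed $C$,
\begin{equation}\label{eq:crude}
\begin{gathered}
\norm{\chi_f(t)}\leq\sqrt T\norm f,\qquad
\norm{\nabla\chi_f(t)}\leq\sqrt T\bigl(T\norm f+\norm{\nabla f}\bigr),\\
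\norm{Yf}\leq T\norm f,\qquad
\norm{(\nabla Y)f}\leq T^2\norm f.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:apriori}
The equation
\begin{equation}\label{eq:volterra}
f+\id\bX Yf=\bX\Omega\psi
\end{equation}
has a unique solution $f_X$. For every $C$ it satisfies $\norm{\chi_{f_X}(t)}\leq T$, $\norm{f_X(t)}\leq2T$ and $\norm{\nabla f_X}=O^*(1)$.
\end{lemma}
\begin{proof}
Fix $C$. Since $Y$ is a Volterra operator with bounded kernel, $I+\id\bX Y$ is invertible. If $f+\id\bX Yf=h$, then $\iota f=\iota h-\id\,\iota\bX\iota^\dagger\chi_f$. So $\chi_f$ solves the Schr\"odinger equation of $U$ with the additional Hermitian term $\iota\bX\iota^\dagger$ and the source $\iota h$. By unitarity, $\norm{\chi_f(t)}\leq\int_0^t\norm{h(s)}\dd s$. This gives the first two bounds, and also $\norm{(I+\id\bX Y)^{-1}}_\op\leq2T$. Differentiating~\eqref{eq:volterra} gives
\[
(I+\id\bX Y)\nabla f_X=\bX\Omega\nabla\psi-\id\bX(\nabla Y)f_X,
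\]
and the last bound follows from~\eqref{eq:duhamel} and~\eqref{eq:crude}.
\end{proof}

\subsubsection{Purifying the position of the block}
Let $\acc_C(X)$ be the acceptance probability for fixed $C$ and $X$, averaged over $E$. Define
\[
\Theta(f)=2\re\Bigl\langle\Pi\psi(T),\,-\id\int_0^TU(T,s)\Omega^\dagger f(s)\dd s\Bigr\rangle+\norm{\Pi\chi_f(T)}^2.
\]

\begin{lemma}\label{lem:firstorder}
For every $C$ and $X$,
\[
\acc_C(X)=\acc_C(0)+\frac mN\Theta(f_X)+O\Bigl(\frac{m^8T^4}{N^2}\Bigr).
\]
\end{lemma}
\begin{proof}
View the state of the algorithm, as a function of $E$, as a unit vector $\Psi(t)$ in $\cW\otimes\cQ\otimes L^2(E)$. The space $L^2(E)$ is a bosonic Fock space with modes $a_{yu},b_{yu}$, where $y\in[N]$ and $u\in[m]$. The vacuum is the constant function, and multiplication by $\sqrt NE_{yu}$ is $a_{yu}^\dagger+b_{yu}$. Write $\bX=\sum_{u,v}\bX_{uv}\otimes\ket u\bra v$. The perturbation $F=E\bX E^\dagger$ becomes
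\[
F=\frac1N\sum_{y,z,u,v}\bX_{uv}\otimes\ket y\bra z\otimes
\bigl(\delta_{yz}\delta_{uv}+a_{yu}^\dagger a_{zv}+b_{zv}^\dagger b_{yu}+a_{yu}^\dagger b_{zv}^\dagger+b_{yu}a_{zv}\bigr).
\]
Let sector $j$ consist of the states with $j$ particles of each type. The vector $\Psi(t)$ lies in the sum of the sectors, because it is invariant under multiplying $E$ by a phase. It lies in the domain of $F$, because it has norm one for every $E$ and $\norm E_\op$ has finite moments. The operator $F$ is block tridiagonal, with blocks $F_{jj'}=F_{j'j}^\dagger$.

Identify sector $1$ with $(\cQ_a\otimes\cM_a)\otimes(\cQ_b\otimes\cM_b)$, and put $\zeta=2m^2/\sqrt N$. Then
\begin{equation}\label{eq:blocks}
F_{00}=\frac mN\Omega^\dagger\bX\Omega,\qquad
F_{10}=\sqrt{\frac mN}\,\iota\bX\Omega,\qquad
\norm{F_{11}-\iota\bX\iota^\dagger}_\op\leq\zeta^2,\qquad
\norm{F_{21}}_\op\leq\zeta.
\end{equation}
The first two identities come from the constant term and the $a^\dagger b^\dagger$ term. On sector $1$, the $a^\dagger a$ term equals $\iota\bX\iota^\dagger$. The constant term has norm at most $m/N$. The $b^\dagger b$ term has norm at most $m^2/N$, since for fixed $u,v$ the sum over $y,z$ swaps $\cQ$ and $\cQ_b$. For $F_{21}$, fix $u,v$ and factor the sum over $y,z$ as $(\sum_y\ket ya_{yu}^\dagger)(\sum_z\bra zb_{zv}^\dagger)$. Starting from sector $1$, these factors have norms at most $\sqrt{N+1}$ and $\sqrt2$. This proves~\eqref{eq:blocks}. Also $\norm{F_{00}}_\op\leq\zeta^2$, $\norm{F_{10}}_\op\leq\zeta$, and $\zeta T\leq1$ by~\eqref{eq:largeN}.

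The propagator $U$ preserves the sectors. In its interaction picture,
\[
\id\dot\Psi_0=F_{00}\Psi_0+F_{01}\Psi_1,\qquad
\id\dot\Psi_1=F_{10}\Psi_0+F_{11}\Psi_1+F_{12}\Psi_2.
\]
Since $\norm\Psi=1$, the derivative of $\norm{\Psi_{\geq1}}^2$ is at most $2\zeta\norm{\Psi_1}$, and that of $\norm{\Psi_{\geq2}}^2$ is at most $2\zeta\norm{\Psi_1}\norm{\Psi_2}$. Integrating these bounds and then the first equation gives
\[
\norm{\Psi_{\geq1}}\leq\zeta T,\qquad
\norm{\Psi_{\geq2}}\leq\zeta^2T^2,\qquad
\norm{\Psi_0-\psi}\leq2\zeta^2T^2.
\]
By~\eqref{eq:volterra}, the vector $\Xi=-\id\sqrt{m/N}\,\chi_{f_X}$ solves $\id\dot\Xi=F_{10}\psi+\iota\bX\iota^\dagger\Xi$ in the same picture. So $\Psi_1-\Xi$ evolves unitarily with a source of norm at most $4\zeta^3T^2$, and $\norm{\Psi_1-\Xi}\leq4\zeta^3T^3$. Equation~\eqref{eq:volterra} also gives $F_{00}\psi+F_{01}\Xi=(m/N)\Omega^\dagger f_X$. Hence
\[
\Psi_0(T)=\psi(T)-\frac{\id m}N\int_0^TU(T,s)\Omega^\dagger f_X(s)\dd s+O(\zeta^4T^4).
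\]
The integral term has norm $O(\zeta^2T^2)$, and $\norm\Xi\leq\zeta T$. Substituting into
\[
\acc_C(X)=\norm{\Pi\Psi_0(T)}^2+\norm{\Pi\Psi_1(T)}^2+\norm{\Pi\Psi_{\geq2}(T)}^2
\]
proves the claim, with error $O(\zeta^4T^4)$.
\end{proof}

\subsection{The response is bounded between reversals}\label{sec:response}
Let $I$ be a time interval on which $\lambda$ is constant, and let $Y_I=1_IY1_I$. In this subsection, all functions $f$ are supported on $I$ and are smooth in $C$, with $f$ and $\nabla f$ of polynomial growth. We first show that the source $Y_If$ generates a state that is not much larger than the one generated by $f$.

\begin{lemma}\label{lem:shift}
For every $t\in I$,
\[
\E\norm{\chi_{Y_If}(t)}^2\leq2\,\E\norm{\chi_f(t)}^2+\frac{8T}N\bigl(T\norm f+\norm{\nabla f}\bigr)^2.
\]
\end{lemma}
\begin{proof}
Let $\rho_\alpha$ be $\sigma_\alpha^{\mathsf T}$ acting on $\cQ_a$, and let $S=N^{-1}\sum_\alpha\rho_\alpha\partial_\alpha$. The algorithm does not act on $\cQ_a$, so $\rho_\alpha$ commutes with $U$. By~\eqref{eq:duhamel},
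\[
\partial_\alpha\chi_f(t)=-\frac{\id\lambda}N\int_0^tU(t,u)(P\otimes\sigma_\alpha)\chi_f(u)\dd u+\chi_{\partial_\alpha f}(t).
\]
Multiply by $\rho_\alpha/N$ and sum over $\alpha$. By~\eqref{eq:pauli} and~\eqref{eq:iota}, the operator applied to $\chi_f(u)$ becomes $\iota\iota^\dagger$. Therefore
\begin{equation}\label{eq:shift}
S\chi_f(t)=-\id\lambda\,\chi_{Y_If}(t)+\frac1N\int_0^tU(t,s)\sum_\alpha\rho_\alpha\iota\,\partial_\alpha f(s)\dd s.
\end{equation}
The vectors $\rho_\alpha\Phi$ are orthonormal. So the last term has root-mean-square norm at most $\sqrt T\norm{\nabla f}/N$.

Next we bound $S$. The commutation relations give
\[
SS^\dagger=I+N^{-2}\sum_{\alpha,\beta}\rho_\alpha\rho_\beta\,\partial_\beta^\dagger\partial_\alpha.
\]
On Hermite degree $j$, the second term is a sum of $j$ copies of the Hermitian operator $Z=N^{-2}\sum_{\alpha,\beta}\rho_\alpha\rho_\beta\otimes\ket\beta\bra\alpha$. By~\eqref{eq:pauli},
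\[
Z^2=N^{-4}\sum_{\alpha,\beta,\gamma}\rho_\alpha\rho_\beta\rho_\gamma\rho_\alpha\otimes\ket\beta\bra\gamma=N^{-2}I.
\]
Thus $SS^\dagger\preceq(1+j/N)I$ on degree $j$. Since $S$ lowers the degree by exactly one, \eqref{eq:dirichlet} yields
\[
\E\norm{Sh}^2\leq\E\norm h^2+N^{-1}\E\norm{\nabla h}^2.
\]
Apply this to $h=\chi_f(t)$, and use~\eqref{eq:shift} and~\eqref{eq:crude}. We get
\[
\bigl(\E\norm{\chi_{Y_If}(t)}^2\bigr)^{1/2}\leq\bigl(\E\norm{\chi_f(t)}^2\bigr)^{1/2}+2\sqrt{T/N}\,\bigl(T\norm f+\norm{\nabla f}\bigr),
\]
and squaring completes the proof.
\end{proof}

Let $\Lambda$ be the orthogonal projection onto functions of Hermite degree at most $\sqrt N$. By~\eqref{eq:dirichlet},
\begin{equation}\label{eq:lowdegree}
\norm{\nabla\Lambda f}\leq N^{1/4}\norm f,\qquad
\norm{(I-\Lambda)f}\leq N^{-1/4}\norm{\nabla f}.
\end{equation}

\begin{lemma}\label{lem:response}
We have $\norm{Y_I\Lambda}_\op\leq4$.
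\end{lemma}
\begin{proof}
Translate time so that $I=[0,t_1]$ with $t_1\leq T$, and write $Y$ for $Y_I$. Let $\langle\cdot,\cdot\rangle_\omega$ and $\norm\cdot_\omega$ be the inner product and norm with the additional weight $\omega(t)=2-t/T\in[1,2]$. Since $\frac{\mathrm d}{\mathrm dt}\norm{\chi_f(t)}^2=2\re\langle f(t),(Yf)(t)\rangle$, integration by parts gives
\[
\cE(f):=2\re\langle f,Yf\rangle_\omega=\omega(t_1)\,\E\norm{\chi_f(t_1)}^2+\frac1T\int_0^{t_1}\E\norm{\chi_f(t)}^2\dd t.
\]
The weights on the right add up to $2$. Using $\norm{(Yf)(t)}\leq\norm{\chi_f(t)}$ and Lemma~\ref{lem:shift}, we obtain
\begin{align}
\norm{Yf}_\omega^2&\leq2T\,\cE(f),\label{eq:coercive}\\
\cE(Yf)&\leq2\,\cE(f)+\eta(f),\qquad\eta(f):=\frac{16T}N\bigl(T\norm f+\norm{\nabla f}\bigr)^2.\label{eq:energy}
\end{align}

Take $f=\Lambda f$. Put $\delta=1/(4T)$ and $f_j=(I-\delta Y)^jf$. We show that $Yf_j$ soon becomes small, although its norm cannot drop by much along the way.

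By~\eqref{eq:coercive},
\begin{equation}\label{eq:descent}
\norm{f_{j+1}}_\omega^2=\norm{f_j}_\omega^2-\delta\cE(f_j)+\delta^2\norm{Yf_j}_\omega^2\leq\norm{f_j}_\omega^2-\frac\delta2\cE(f_j).
\end{equation}
Hence $\sum_j\delta\cE(f_j)\leq2\norm f_\omega^2$. So there is an index $J<\lceil16T^2\rceil$ with $\cE(f_J)\leq\norm f_\omega^2/(2T)$, and~\eqref{eq:coercive} gives $\norm{Yf_J}_\omega\leq\norm f_\omega$.

On the other hand, by~\eqref{eq:energy},
\[
\norm{Yf_{j+1}}_\omega^2\geq\norm{Yf_j}_\omega^2-\delta\cE(Yf_j)\geq\norm{Yf_j}_\omega^2-2\delta\cE(f_j)-\delta\eta(f_j).
\]
Summing over $j<J$ gives
\begin{equation}\label{eq:almost}
\norm{Yf}_\omega^2\leq5\norm f_\omega^2+\delta\sum_{j<J}\eta(f_j).
\end{equation}

It remains to bound the error. The computation~\eqref{eq:descent} applies to every input, so $I-\delta Y$ is a contraction for $\norm\cdot_\omega$. Since $\nabla f_{j+1}=(I-\delta Y)\nabla f_j-\delta(\nabla Y)f_j$, the bounds~\eqref{eq:crude} and~\eqref{eq:lowdegree} give
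\[
\norm{f_j}=O(\norm f),\qquad\norm{\nabla f_j}=O(N^{1/4}+T^3)\norm f\qquad(j\leq J).
\]
The error in~\eqref{eq:almost} is therefore $O(T^8/\sqrt N)\norm f^2$, which is at most $\norm f^2$ by~\eqref{eq:largeN}. Removing the weight gives $\norm{Yf}^2\leq11\norm f^2$.
\end{proof}

\begin{remark}[The role of the direction of time]
The constant sign is used in~\eqref{eq:shift}. If $\lambda$ varied, that identity would control the source $\lambda Yf$ instead of $Yf$, and~\eqref{eq:energy} would not follow. Indeed, rapid alternation cancels $C$, and then $Y$ has norm of order $T$.
\end{remark}

\subsection{One block is seen only through its low moments}
\begin{lemma}\label{lem:oneblock}
For every $k\geq0$ there is a noncommutative polynomial $q$ of degree at most $k$ such that, for all tuples $X$ of $m\times m$ Hermitian contractions,
\[
\bigl|\E_C\acc_C(X)-\tr q(X)\bigr|\leq\frac mN\,O^*\bigl(4^r(2^{-k/2}+N^{-1/4})\bigr)+O^*\Bigl(\frac{m^8}{N^2}\Bigr).
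\]
\end{lemma}
\begin{proof}
Write $Y=Y_{\rm in}+Y_{\rm out}$, where $Y_{\rm in}$ keeps the pairs of times $s<t$ that lie in the same experiment. Put $Y_0=\Lambda Y_{\rm in}\Lambda$.

\emph{Resets.} In $f_X(s)$, the records of all resets after time $s$ are blank. Indeed, this is true of $\psi(s)$, and it is preserved by each term of the Volterra series for~\eqref{eq:volterra}. Suppose that a reset lies between $s$ and $t$, and apply $U(t,s)$ to $\iota f_X(s)$. The result is a sum of terms $\ket o\otimes\xi_o\otimes\xi'_o$, one for each outcome $o$ of that reset. Here $\ket o$ is its record, $\xi_o$ lives on $\cQ$, the non-record workspace and the later records, and $\xi'_o$ lives on the remaining registers, including $\cQ_a$. By Cauchy--Schwarz,
\[
\norm{\Phi^\dagger(\xi_o\otimes\xi'_o)}\leq N^{-1/2}\sum_y\norm{\bra y_{\cQ}\,\xi_o}\,\norm{\bra y_{\cQ_a}\xi'_o}\leq N^{-1/2}\norm{\xi_o}\norm{\xi'_o}.
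\]
Different outcomes stay orthogonal, so $\norm{Y_{\rm out}f_X}\leq TN^{-1/2}\norm{f_X}$. Now
\[
Y-Y_0=(I-\Lambda)Y+\Lambda Y_{\rm out}+\Lambda Y_{\rm in}(I-\Lambda).
\]
By Lemma~\ref{lem:apriori}, \eqref{eq:crude} and~\eqref{eq:lowdegree}, it follows that
\begin{equation}\label{eq:replace}
\norm{(Y-Y_0)f_X}=O^*(N^{-1/4}).
\end{equation}

\emph{Reversals.} Split an experiment into consecutive intervals $I_0,\dots,I_{r'}$ of constant direction, where $r'\leq r$. Define $R_jf=\int_{I_j}U(s,0)^\dagger\iota f(s)\dd s$. Comparing kernels gives
\[
R_j^\dagger R_j=Y_{I_j}+Y_{I_j}^\dagger,\qquad
1_{I_{j'}}Y1_{I_j}=R_{j'}^\dagger R_j\quad(j'>j).
\]
By Lemma~\ref{lem:response}, $\norm{R_j\Lambda}_\op^2\leq8$. So within each experiment $Y_0$ is block lower triangular, with diagonal blocks of norm at most $4$ and other blocks of norm at most $8$. Let $D$ multiply by $2^{-j}$ on the $j$th interval of every experiment. Summing over the block diagonals gives
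\[
\norm{DY_0D^{-1}}_\op\leq4+8\bigl(\tfrac12+\tfrac14+\cdots\bigr)=12.
\]
Since $D$ commutes with $\bX$ and $\norm\bX_\op\leq1/24$,
\begin{equation}\label{eq:powers}
\norm{(\bX Y_0)^j}_\op\leq2^{r-j}\qquad(j\geq0).
\end{equation}

\emph{The polynomial.} Let $\ell=\lfloor k/2\rfloor$ and $h_X=\sum_{j<\ell}(-\id\bX Y_0)^j\bX\Omega\psi$. Rewrite~\eqref{eq:volterra} as
\[
(I+\id\bX Y_0)f_X=\bX\Omega\psi-\id\bX(Y-Y_0)f_X.
\]
By~\eqref{eq:replace} and~\eqref{eq:powers}, the Neumann series gives
\[
\norm{h_X}=O^*(2^r),\qquad\norm{f_X-h_X}=O^*\bigl(2^r(2^{-\ell}+N^{-1/4})\bigr).
\]
Consequently,
\[
|\E\Theta(f_X)-\E\Theta(h_X)|\leq\bigl(2\sqrt T+T\norm{f_X}+T\norm{h_X}\bigr)\norm{f_X-h_X}=O^*\bigl(4^r(2^{-k/2}+N^{-1/4})\bigr).
\]
Since $Y_0$ acts trivially on $\cM_a\otimes\cM_b$, we can expand $h_X=\sum_{|w|\leq\ell}w(X)\,\Omega h_w$, where the functions $h_w$ do not depend on $X$ and $w(X)$ acts on $\cM_a$. The linear part of $\E\Theta(h_X)$ depends on $X$ only through $\Omega^\dagger w(X)\Omega=\tr w(X)$. The quadratic part depends on it only through $\tr(w(X)^\dagger w'(X))$. In both cases the dependence is linear, so $\E\Theta(h_X)$ is the trace of a polynomial of degree at most $2\ell\leq k$. Lemma~\ref{lem:firstorder} completes the proof.
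\end{proof}

\subsection{Putting everything together}\label{sec:together}
\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $\mu,\nu$ be distributions on $d$-tuples of $m\times m$ Hermitian contractions that match to degree $k$, where $m\leq2^{n-1}$. For every algorithm with evolution time at most $T$, where $T\geq1$, and at most $r$ reversals per experiment,
\[
\Bigl|\Pr_{\mathcal H_\mu}[\mathrm{accept}]-\Pr_{\mathcal H_\nu}[\mathrm{accept}]\Bigr|\leq KT^K4^r\bigl(2^{-k/2}+m^K2^{-n/4}\bigr).
\]
\end{theorem}
\begin{proof}
If~\eqref{eq:largeN} fails, the right side exceeds one for large $K$. Otherwise, change the law of $X^{(i)}$ from $\mu$ to $\nu$ for $i=1,\dots,L$ in turn. At step $i$, condition as in Section~\ref{sec:block}. The polynomial of Lemma~\ref{lem:oneblock} depends on the conditioning but not on $X^{(i)}$, so its trace has the same mean under $\mu$ and $\nu$. Each step thus changes the acceptance probability by at most twice the error in that lemma. There are $L\leq2N/m$ steps.
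\end{proof}

We will use the following special case several times. Let $m=1$, $k\leq n$ and $r\leq k/16$, with $k$ larger than a constant. Then
\begin{equation}\label{eq:scalar}
\text{distinguishing $\mathcal H_\mu$ from $\mathcal H_\nu$ with advantage $1/4$ requires }T=2^{\Omega(k)}.
\end{equation}
Multiplying all Hamiltonians by a positive constant only rescales $T$.

\section{Applications}
We now derive Results~\ref{res:degree}--\ref{res:testing}. Throughout, $A_j=H_j-H_0$ and $A=(A_1,\dots,A_d)$.

\subsection{Approximate degree determines the forward evolution time}
Our forward-only algorithms rely on the next lemma. Its proof is polynomial extrapolation, as used in error mitigation~\cite{TBG} and, in a related form, in~\cite{KK}.

\begin{lemma}\label{lem:moments}
Suppose that $\norm{H_j}_\op\leq101$ for all $j$. For a word $w$ of length $k$ and $0<\eta<1/2$, a forward-only algorithm estimates $\tr w(A)$ to error $\eta$, with failure probability at most $\eta$, in time $2^{O(k)}\poly(1/\eta)$.
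\end{lemma}
\begin{proof}
Rescale so that $\norm{H_j}_\op\leq1/2$. This changes the required error by a factor $2^{O(k)}$.

Suppose that $\varphi:\R\to\C$ satisfies $|\varphi^{(j)}|\leq k^j$ for all $j$. Interpolate it at $0,1/J,\dots,1$, where $J=\lceil4ek+\log_2(1/\eta)\rceil$, and evaluate at $-1$. The interpolation error is at most $(2k)^{J+1}/(J+1)!\leq\eta/2$. The absolute values of the Lagrange weights sum to at most
\[
\sum_{i=0}^J\frac{(2J)^J}{i!\,(J-i)!}\leq(4e)^J.
\]
So estimating $\varphi(-1)$ to error $\eta$ reduces to estimating $J+1$ values of $\varphi$ on $[0,1]$ to error $2^{-O(k)}\eta^{O(1)}$. We apply this twice.

First take
\[
\varphi(z)=\tr\prod_{i=1}^k\frac{\sin((z+1)A_{w_i})}{z+1},
\]
for which $\varphi(-1)=\tr w(A)$. The derivative bound follows from the product rule and the identity $\sin(uB)/u=\frac B2\int_{-1}^1e^{\id u\theta B}\dd\theta$. For $z\in[0,1]$, $\varphi(z)$ is a linear combination, with total weight at most one, of traces $\tr\prod_ie^{-\id t_iA_{w_i}}$ with $|t_i|\leq2$.

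For such a trace, write $t_iA_{w_i}=|t_i|(H_i^+-H_i^-)$, where $\{H_i^+,H_i^-\}=\{H_{w_i},H_0\}$. The trace is the value at $-1$ of
\[
\varphi(z)=\tr\prod_{i=1}^k\exp\bigl(-\id|t_i|(H_i^++zH_i^-)\bigr).
\]
Here the derivative bound follows from Duhamel's formula. For $z\in[0,1]$, the Trotter formula implements this product to any accuracy in forward time $O(k)$. A Hadamard test on the maximally mixed state then estimates $\varphi(z)$.
\end{proof}

\begin{theorem}\label{thm:degree}
Fix $d$. Let $\tau$ be a statistic with $|\tau|\leq1$, and let $0<\eps<1/2$. Consider estimating $\tau(A)$ to error $\eps$, under the promise that $\norm{H_0}_\op\leq100$ and $\norm{A_j}_\op\leq1$ for all $j$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, forward time $2^{O(\deg_{\eps/2}(\tau))}\poly(1/\eps)$ suffices.
\item For $n\geq n_0(\tau,\eps)$, every algorithm with evolution time at most $T$, where $T\geq1$, and at most $r$ reversals per experiment satisfies $r+\log T\geq c\deg_{3\eps}(\tau)-c'$. The constants $c,c'>0$ are absolute.
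\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $q$ be an $\eps/2$-approximation of degree $k=\deg_{\eps/2}(\tau)$. Write $\tr q=\sum_wc_w\tr w$, with one word from each class of cyclic rotations. There are $2^{O(k)}$ words, so by Lemma~\ref{lem:moments} it suffices to show that $|c_w|=2^{O(k)}$.

The constant term is $\tr q(0)$, which has absolute value at most $2$. For a word $w$ of length $\ell\geq1$, let $B_j=\sum_{i:w_i=j}\ket i\bra{i+1}$, with indices modulo $\ell$. Pad these matrices with zeros to a dimension that is a power of two and less than $2\ell$. For words $w'$ of length $\ell$, the trace $\tr w'(B)$ vanishes unless $w'$ is a rotation of $w$, and $\tr w(B)\geq1/(2\ell)$. The matrices
\[
X_j=\tfrac u2\bigl(e^{\id\theta}B_j+e^{-\id\theta}B_j^\dagger\bigr),\qquad u\in[-1,1],
\]
are Hermitian contractions, so $|\tr q(X)|\leq2$. The coefficient of $u^\ell e^{\id\ell\theta}$ in $\tr q(X)$ is $2^{-\ell}c_w\tr w(B)$. By Bernstein's inequality, a polynomial of degree $k$ bounded by $2$ on $[-1,1]$ has coefficients at most $2\cdot3^k$. Hence $|c_w|\leq4k6^k$.

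(ii) We may assume that $k=\deg_{3\eps}(\tau)-1\geq0$. Let $V$ be the finite-dimensional space of real functions $\tr q$ with $\deg q\leq k$. No element of $V$ is within $3\eps$ of $\tau$ everywhere. The same is already true on some finite set of tuples. To see this, start with a finite set on which restriction of $V$ is injective. The elements within $3\eps$ of $\tau$ on that set form a compact set, and we apply the finite intersection property.

Linear programming duality now gives a finitely supported signed measure of total variation one that annihilates $V$ and integrates $\tau$ to more than $3\eps$. Since $V$ contains the constants, its positive and negative parts each have mass $1/2$. Normalizing them gives distributions $\mu,\nu$ that match to degree $k$ and satisfy $\E_\mu\tau-\E_\nu\tau>6\eps$. After tensoring with identities, all tuples in their supports have a common size $m$.

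Multiply $\mathcal H_\mu$ and $\mathcal H_\nu$ by $24/(1+N^{-1/3})$. By Lemma~\ref{lem:ensemble}, the promise holds with probability $1-o(1)$. By that lemma, uniform continuity and the law of large numbers, $\tau(A)$ converges in probability to $\frac12\tau(0)+\frac12\E_\mu\tau$ in the first ensemble, and to the corresponding value for $\nu$ in the second. These limits are more than $3\eps$ apart. For large $n$, an estimator therefore distinguishes the ensembles with advantage at least $1/4$. If also $m^K2^{-n/4}\leq2^{-k/2}$, Theorem~\ref{thm:main} gives $1/4\leq2K(24T)^K4^r2^{-k/2}$. Taking logarithms proves the claim.
\end{proof}

\subsection{Distance estimation needs many reversals unless $p$ is even}
From now on $d=1$, $A=H_1-H_0$, and $\norm{H_0}_\op,\norm{H_1}_\op\leq1$. Constants may depend on $p$. We need two lemmas: one for the hard distributions, and one for algorithms with reversals.

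\begin{lemma}\label{lem:measures}
Let $p\geq1$ not be an even integer. There are distinct constants $\alpha_+,\alpha_->0$ and distributions $\mu_k,\nu_k$ on $[-1,1]$ that match to degree $k$, such that $k^p\E_{\mu_k}|x|^p\to\alpha_+$ and $k^p\E_{\nu_k}|x|^p\to\alpha_-$.
\end{lemma}
\begin{proof}
The function $|u|^p$ is not smooth, so its distributional Fourier transform is not supported in $[-1,1]$. Hence there is a Schwartz function $\kappa$ with $\widehat\kappa=0$ on $[-1,1]$ and $\int|u|^p\kappa(u)\dd u\neq0$. Taking a real or imaginary part, we may assume that $\kappa$ is real. Since $\int\kappa=0$, we may scale it so that its positive and negative parts $\kappa_\pm$ are probability densities.

Let $\mu_k,\nu_k$ be their images under $u\mapsto\sin(u/k)$. For $j\leq k$, the function $\sin^j(u/k)$ has frequencies in $[-1,1]$, so the moments match. Dominated convergence gives the limits, with $\alpha_\pm=\int|u|^p\kappa_\pm(u)\dd u$.
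\end{proof}

\begin{lemma}\label{lem:chebyshev}
Let $Q$ be a real polynomial of degree $k\geq1$ with $|Q|\leq1$ on $[-1,1]$. Then $\tr Q(A/\pi)$ can be estimated to error $\eta$ in time $\poly(k,1/\eta)$, with $O(k)$ reversals per experiment.
\end{lemma}
\begin{proof}
For $|h|\leq\pi/2$ we have $h=\frac4\pi\sum_{j\geq1\text{ odd}}(-1)^{(j-1)/2}j^{-2}\sin(jh)$. Apply this to $H_1$ and $H_0$, and truncate at $j\leq J$. We obtain a Hermitian $\widetilde A$ with $\norm{\widetilde A-A}_\op=O(1/J)$, which is a linear combination of evolution operators with total weight at most $\pi$. The linear combination of unitaries method block-encodes $\widetilde A/\pi$ with one forward and one backward phase, each of duration $J$.

With $j$ uses of this block-encoding and its inverse, one block-encodes the Chebyshev polynomial $\mathsf T_j(\widetilde A/\pi)$~\cite{GSLW}. A Hadamard test estimates its trace. The Chebyshev coefficients of $Q$ are at most $2$ in absolute value, and $|Q'|\leq k^2$ by Markov's inequality. So $J=O(k^2/\eta)$ and polynomially many repetitions suffice.
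\end{proof}

\begin{theorem}\label{thm:schatten}
Fix $p\in[1,\infty)$, and consider estimating $\norm A_p$ to error $\eps\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is not an even integer, there is $c>0$ such that, whenever $b=\min\{n,1/\eps\}$ is large enough, every algorithm with at most $cb$ reversals per experiment needs time at least $2^{cb}$.
\item Forward time $2^{O(1/\eps)}$ suffices. If $p$ is an even integer, forward time $\poly(1/\eps)$ suffices.
\item Time $\poly(1/\eps)$ suffices with $O(1/\eps)$ reversals per experiment.
\item For $p=1$, time $\widetilde O(1/\eps)$ suffices with unrestricted reversals.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k\leq n$ be large. Take $m=1$ and the distributions of Lemma~\ref{lem:measures}, and divide the ensembles by $4$. By Lemma~\ref{lem:ensemble}, with probability $1-o(1)$ both Hamiltonians have norm at most one and
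\[
\norm A_p^p=(1+o(1))\frac{96^{-p}}{2N}\sum_{i=1}^{N+1}|X^{(i)}|^p.
\]
The sum has relative variance $O(k^p/N)=o(1)$. So, with probability $1-o(1)$ as $k\to\infty$, we have $\norm A_p=(1+o(1))(\alpha_\pm/2)^{1/p}/(96k)$ in the two ensembles. These values differ by $\Theta(1/k)$. Choose $k=\lfloor\min\{n,c'/\eps\}\rfloor$, with $c'$ so small that they differ by more than $3\eps$. Now~\eqref{eq:scalar} applies.

(ii) and (iii). For even $p$, apply Lemma~\ref{lem:moments} to $\tr A^p$ with error $\eps^p/2$. For general $p$, let $a=\lceil p\rceil+1$, and let $\xi\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(J\theta/2)/\sin(\theta/2))^{2a}$. This density is an even trigonometric polynomial of degree less than $aJ$. It is $O(J\min\{1,(J|\theta|)^{-2a}\})$, so $\E|\xi|^p=O(J^{-p})$. The formula
\[
Q(\cos\theta)=\E|\cos(\theta+\xi)|^p
\]
defines a polynomial of degree less than $aJ$, bounded by one on $[-1,1]$. By Minkowski's inequality,
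\[
\bigl|\pi(\tr Q(A/\pi))^{1/p}-\norm A_p\bigr|\leq\pi(\E|\xi|^p)^{1/p}\leq\eps/2
\]
for some $J=O(1/\eps)$. It remains to estimate $\tr Q(A/\pi)$ to error $(\eps/2\pi)^p$. The coefficients of $Q$ are $2^{O(J)}$, so Lemma~\ref{lem:moments} gives (ii). Lemma~\ref{lem:chebyshev} gives (iii).

(iv) On $[-\pi,\pi]$ we have $|\theta|=\frac\pi2-\frac4\pi\sum_{j\geq1\text{ odd}}j^{-2}\cos(j\theta)$. Truncate at $j=O(1/\eps)$, and split the sum into $B=O(\log(1/\eps))$ dyadic ranges. The range $2^i\leq j<2^{i+1}$ has total weight $O(2^{-i})$. A Hadamard test for $e^{\id jA}$, with $j$ sampled from this range according to the weights, takes time $O(2^i)$. Amplitude estimation~\cite{BHMT} finds its bias to error $O(2^i\eps/B)$, with failure probability $1/(3B)$, in time $\widetilde O(1/\eps)$. Adding the $B$ weighted estimates proves the claim.
\end{proof}

\subsection{Hamiltonian testing can take exponential time}
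The distance in $\norm\cdot_2$ from $A$ to the positive semidefinite matrices is $\norm{A_-}_2$, where $A_-$ is the negative part of $A$.

\begin{corollary}\label{cor:order}
Let $\eps$ be small enough and $n\geq1/\sqrt\eps$. Deciding whether $A\succeq0$ or $\norm{A_-}_2\geq\eps$ takes forward time $2^{\Theta(1/\sqrt\eps)}$. The lower bound holds with $c/\sqrt\eps$ reversals per experiment, for some $c>0$. With unrestricted reversals, time $\poly(1/\eps)$ suffices.
\end{corollary}
\begin{proof}
Choose a real even Schwartz function $\kappa$ with $\int\cos(\omega u)\kappa(u)\dd u=\cosh\omega$ for $|\omega|\leq2$. A polynomial of degree at most $k$ in $\sin^2(u/k)$ is a combination of these cosines. So its integral against $\kappa$ equals its value at $u=\id$. Put $x_*=-\sinh^2(1/k)$, which lies in $[-1,0)$ for $k\geq2$, and put $Z=\int\kappa_+=1+\int\kappa_-$. Let $\widetilde\kappa_\pm$ be the images of $\kappa_\pm$ under $u\mapsto\sin^2(u/k)$. Then the distributions
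\[
\mu=\widetilde\kappa_+/Z,\qquad\nu=(\delta_{x_*}+\widetilde\kappa_-)/Z
\]
match to degree $k$. Divide the ensembles by $4$, as before. In the first we always have $A\succeq0$. In the second, a constant fraction of the blocks equal $x_*$ with probability $1-o(1)$, so $\norm{A_-}_2=\Omega(1/k^2)$. Taking $k$ to be a small multiple of $1/\sqrt\eps$ in~\eqref{eq:scalar} gives the lower bound.

For the forward upper bound, consider $\tr\mathsf T_k(I-A)$. We have $|\mathsf T_k(1-x)|\leq1$ for $x\in[0,2]$. For $x<0$ we have $\mathsf T_k(1-x)\geq1+k^2(k^2-1)x^2/6$, because all Taylor coefficients of $\mathsf T_k$ at $1$ are nonnegative. So for some $k=O(1/\sqrt\eps)$, the trace is at most $1$ in the first case and at least $2$ in the second. Lemma~\ref{lem:moments} estimates it in time $2^{O(k)}$.

With reversals, use Jackson's theorem to approximate the Lipschitz function $\min\{x,0\}^2$ on $[-\pi,\pi]$ to error $\eps^2/5$ by a polynomial of degree $O(1/\eps^2)$. Then rescale and apply Lemma~\ref{lem:chebyshev}.
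\end{proof}

\begin{corollary}\label{cor:locality}
Fix $p\in[1,\infty)$ that is not an even integer. Let $n>2\ell$, and let $\min\{\ell,1/\eps\}$ be large enough. Given an $n$-qubit Hamiltonian $H$ with $\norm H_\op\leq1$, estimating its $\norm\cdot_p$-distance from the $\ell$-local Hamiltonians to error $\eps$ requires forward time $2^{\Omega(\min\{\ell,1/\eps\})}$.
\end{corollary}
\begin{proof}
Let $H_0,H_1$ act on $\ell$ qubits, and let $V$ be the product of the Pauli $Z$ operators on the other $n-\ell$ qubits. Define
\[
H=\frac{I-V}2\otimes H_0+\frac{I+V}2\otimes H_1=I\otimes\frac{H_0+H_1}2+V\otimes\frac A2.
\]
A query to $H$ is a query of the same duration to the pair $(H_0,H_1)$. The first term on the right is $\ell$-local, so the distance is at most $\norm A_p/2$.

Conversely, consider the map that multiplies by $V\otimes I$ and then takes the normalized partial trace over the $n-\ell$ qubits. It does not increase $\norm\cdot_p$, and it sends $H$ to $A/2$. It annihilates every $\ell$-local operator, because $n-\ell>\ell$. So the distance equals $\norm A_p/2$, and Theorem~\ref{thm:schatten}(i) applies.
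\end{proof}

\end{document}
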